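# Sparse SOS certificates from orthogonal projections: A short proof of the DSOS/SDSOS/SSOS inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Fantuzzi and Papachristodoulou proved that, under chordal correlative sparsity, sparse sum-of-squares (SSOS) certificates are more general than diagonally dominant (DSOS) and scaled diagonally dominant (SDSOS) ones. Their proof passes through a chordal graph on the monomials and the decomposition theorem for sparse positive semidefinite matrices. We give a self-contained proof that uses neither. The inclusion follows by erasing monomials from binomial squares, and holds for every graph. The equivalence between sparse Gram matrices and clique decompositions follows from one orthogonal change of basis. We also prove strictness by explicit examples, and identify two exceptional cases that the original statement omits.

## I. Introduction

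Many questions about polynomial dynamical systems reduce to showing that a polynomial is non-negative. A sum-of-squares (SOS) certificate can be found by semidefinite programming [2], but the cost grows quickly with the number of variables. Waki *et al.* [3] lower this cost by confining each square to a clique of interacting variables. Ahmadi and Majumdar [4] instead ask for a diagonally dominant or scaled diagonally dominant Gram matrix, which gives the DSOS and SDSOS cones.

These restrictions were compared by Zheng, Fantuzzi and Papachristodoulou [1], whose main result is that the cone of Waki *et al.* strictly contains the sparse DSOS and SDSOS cones when the sparsity graph is chordal. Their argument has two parts. Sparse SDSOS polynomials have sparse Gram matrices [1, Proposition 1], and sparse Gram matrices are equivalent to clique decompositions [1, Theorem 2]. The first part is proved by setting Gram entries to zero, a device reused for term sparsity in [5, Theorem 4.3].

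Most of the work lies in the second part. It requires a graph on all $\binom{n+d}{d}$ monomials, a quoted result on the chordality and maximal cliques of that graph, and the matrix decomposition theorem of [6], [7]. The elementary proofs of that theorem rely in turn on perfect elimination orderings and elimination without fill-in; see [8] and [9, Section 2.2].

This paper proves both results of [1] from the definitions, with two simplifications. First, we erase forbidden monomials one square at a time. This produces the clique decomposition of an SDSOS polynomial directly, so the main inclusion needs neither chordality nor any decomposition theorem. Second, for a general sparse Gram matrix we attach one subspace to each variable and project. This argument stays on the original graph, uses no elimination ordering, and is the same in every degree.

Several ingredients are classical. Lemma 1 is a form of Dirac's separator lemma [10], and the link between scaled diagonal dominance and binomial squares is from [4], [11]. Gram vectors and clique separators are standard tools for sparse positive semidefinite matrices [6], [12], [13]. Lemma 2 can be read as a coordinate-free block version of the theorem of [6]–[8], and our erasing map is the polynomial counterpart of the zeroing step in [1]. The contribution is the shorter route through these ideas.

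Section II fixes notation. Section III proves the decomposition theorem, and Section IV proves the inclusions and settles their strictness. Section V treats polynomial matrices, and Section VI concludes.

## II. Preliminaries

### A. SOS, DSOS, and SDSOS polynomials

Fix $n,d\ge1$. Let $\mathbb R[x]_{n,2d}$ be the space of real polynomials of degree at most $2d$ in $x_1,\dots,x_n$, and let $v_d(x)$ list the monomials $x^\beta$ with $|\beta|\le d$. A *Gram matrix* of $p$ is a symmetric matrix $Q$ with $p=v_d^{\mathsf T}Qv_d$.

A symmetric matrix $A$ is *diagonally dominant* (DD) if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$. It is *scaled diagonally dominant* (SDD) if $DAD$ is DD for some positive definite diagonal $D$. A polynomial is SOS, DSOS or SDSOS if it has a Gram matrix that is positive semidefinite (PSD), DD or SDD, respectively.

Every symmetric $A$ satisfies

$$
z^{\mathsf T}Az=\sum_i\Big(A_{ii}-\sum_{j\ne i}|A_{ij}|\Big)z_i^2+\sum_{i<j}|A_{ij}|\big(z_i+\operatorname{sgn}(A_{ij})z_j\big)^2. \tag{1}
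$$

Thus DD and SDD matrices are PSD. Taking $A=DQD$ and $z=D^{-1}v_d(x)$ shows that every SDSOS polynomial is a sum of *binomial squares* $(ax^\beta+bx^\gamma)^2$, where $a$ or $b$ may vanish.

We also recall that $p=\sum_l f_l^2$ forces $2\deg f_l\le\deg p$, because the top-degree parts of the squares cannot cancel.

### B. Chordal graphs

Let $\mathcal G(\mathcal V,\mathcal E)$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$. Two nodes are *nonadjacent* if they are distinct and not joined by an edge. A *clique* is a set of nodes, possibly empty, with no nonadjacent pair. The graph is *chordal* if it has no chordless cycle of length at least four. For $A\subseteq\mathcal V$, let $N(A)$ be the set of nodes outside $A$ that have a neighbour in $A$.

**Lemma 1.** *If $a,b$ are nonadjacent nodes of a chordal graph, there is a set $A\ni a$ such that $b\notin A\cup N(A)$ and $N(A)$ is a clique.*

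*Proof.* Delete $b$ and its neighbours, and let $A$ be the component of $a$ in what remains. Then $b\notin A\cup N(A)$, and every node of $N(A)$ is a neighbour of $b$. If $s,t\in N(A)$ were nonadjacent, a shortest path from $s$ to $t$ with interior in $A$ would form, together with $b$, a chordless cycle of length at least four. ∎

### C. Correlative sparsity

Call a monomial *allowed* if its variables are indexed by a clique. Let $\mathbb R[x]_{n,2d}(\mathcal E)$ be the span of the allowed monomials of degree at most $2d$. Its SOS, DSOS and SDSOS members form the cones $\mathit{SOS}(\mathcal E)$, $\mathit{DSOS}(\mathcal E)$ and $\mathit{SDSOS}(\mathcal E)$, where we suppress the subscripts $n,2d$. As in [1], the cone $\mathit{SSOS}(\mathcal E)$ consists of the polynomials with a Gram matrix satisfying

$$
Q\succeq0,\qquad Q_{\beta,\gamma}=0\ \text{ whenever } x^{\beta+\gamma}\text{ is not allowed}. \tag{2}
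$$

A *clique square* is a polynomial $f^2$, where $\deg f\le d$ and the variables of $f$ are indexed by a clique. Since every clique lies in a maximal one, the sums of clique squares are exactly the certificates of Waki *et al.*: the sums $p_1+\dots+p_t$ with $p_k$ an SOS polynomial in the variables of the $k$th maximal clique.

If $f=c^{\mathsf T}v_d$ and $f^2$ is a clique square, then $cc^{\mathsf T}$ satisfies (2). Hence, for every graph,

$$
\{\text{sums of clique squares}\}\subseteq \mathit{SSOS}(\mathcal E)\subseteq \mathit{SOS}(\mathcal E). \tag{3}
$$

## III. Sparse SOS decompositions by projection

An SOS polynomial is the squared length of a vector of polynomials, so each orthonormal basis gives a decomposition into squares. The next lemma selects the basis we need.

**Lemma 2.** *Let $\mathcal G$ be chordal. Let $U_1,\dots,U_n$ be subspaces of a finite-dimensional Euclidean space $H$, with $U_i\perp U_j$ for all nonadjacent $i,j$. Then $H$ has an orthonormal basis such that $\{i: e\not\perp U_i\}$ is a clique for each basis vector $e$.*

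*Proof.* We use induction on $\dim H$. If $\{i:U_i\ne0\}$ is a clique, any orthonormal basis works. Otherwise choose nonadjacent $a,b$ with $U_a,U_b\neq0$, take $A$ from Lemma 1, and put

$$
H_1=\sum_{i\in A}U_i,\qquad H_2=H_1^\perp .
$$

Then $U_i\subseteq H_1$ for $i\in A$, and $U_i\subseteq H_2$ for $i\notin A\cup N(A)$. In particular $U_a\subseteq H_1$ and $U_b\subseteq H_2$, so both spaces have smaller dimension than $H$.

Let $\Pi_k$ be the orthogonal projection onto $H_k$, and let $i,j$ be nonadjacent. One of them, say $i$, lies outside the clique $N(A)$, so $\Pi_kU_i$ is either $U_i$ or $0$. Therefore

$$
\langle \Pi_ku,\Pi_kw\rangle=\langle \Pi_ku,w\rangle=0\qquad(u\in U_i,\ w\in U_j).
$$

The induction hypothesis thus applies to the subspaces $\Pi_kU_1,\dots,\Pi_kU_n$ of $H_k$, for $k=1,2$. The union of the two resulting bases is the required basis, because a vector of $H_k$ is orthogonal to $U_i$ exactly when it is orthogonal to $\Pi_kU_i$. ∎

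**Theorem 1** ([1, Theorem 2]). *If $\mathcal G$ is chordal, then $p\in\mathit{SSOS}(\mathcal E)$ if and only if $p$ is a sum of clique squares.*

*Proof.* The "if" part is (3). Conversely, let $Q$ be a Gram matrix of $p$ satisfying (2). Write $Q_{\beta,\gamma}=\langle u_\beta,u_\gamma\rangle$ with vectors $u_\beta\in H=\mathbb R^{\operatorname{rank}Q}$, and set

$$
U_i=\operatorname{span}\{u_\beta:\beta_i>0\}.
$$

By (2), $U_i\perp U_j$ for nonadjacent $i,j$. In the basis given by Lemma 2,

$$
p=\Big\|\sum_\beta u_\beta x^\beta\Big\|^2=\sum_e\Big(\sum_\beta\langle e,u_\beta\rangle x^\beta\Big)^2 .
$$

The variable $x_i$ occurs in the square indexed by $e$ only if $e\not\perp U_i$. Each square is therefore a clique square. ∎

The proof uses exactly $\operatorname{rank}Q$ squares, which matches Kakimura's rank refinement for matrices [8].

**Example 1.** On the path $1-2-3$, consider

$$
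p=(x_1x_2+x_3+x_2)^2+(x_1x_2-x_3+1)^2 .
$$

Neither term is a clique square. Here $U_1$ is spanned by $(1,1)$ and $U_3$ by $(1,-1)$. Normalizing these two vectors and using them as the basis gives

$$
p=\tfrac12(2x_1x_2+x_2+1)^2+\tfrac12(2x_3+x_2-1)^2 .
$$

## IV. Comparing SSOS with sparse DSOS/SDSOS

We can now state the main result. It does not assume chordality.

**Theorem 2** (cf. [1, Proposition 1]). *For every graph, each member of $\mathit{SDSOS}(\mathcal E)$ is a sum of clique squares, and*

$$
\mathit{DSOS}(\mathcal E)\subseteq\mathit{SDSOS}(\mathcal E)\subseteq\mathit{SSOS}(\mathcal E)\subseteq\mathit{SOS}(\mathcal E). \tag{4}
$$

*Moreover:*

1. *The first inclusion is always strict.*
2. *The second is strict unless $d=1$ and $\mathcal G$ has no edges.*
3. *The third is strict unless $d=1$ or every component of $\mathcal G$ is complete.*

*In each excepted case, the inclusion concerned is an equality.*

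**Remark 1.** The statement in [1] makes no exception in item 2, and excepts only $d=1$ and complete graphs in item 3. Section IV-C shows that strictness is false in the additional cases listed here. Theorem 2 therefore contains that statement in every case where it is true.

### A. Proof of the inclusions

Let $\pi$ be the linear map that fixes allowed monomials and sends all other monomials to zero. Given $p\in\mathit{SDSOS}(\mathcal E)$, use (1) to write it as a sum of binomial squares

$$
(ax^\beta+bx^\gamma)^2=a^2x^{2\beta}+2ab\,x^{\beta+\gamma}+b^2x^{2\gamma},
$$

and apply $\pi$ to each. If $x^{\beta+\gamma}$ is allowed, this is a clique square and $\pi$ fixes it. Otherwise $\pi$ erases the middle term, and each surviving outer term is a clique square. Hence $p=\pi p$ is a sum of clique squares. Since DD matrices are SDD, (4) follows from (3). ∎

### B. Proof of strictness

Gram matrices are not unique in general, so we use polynomials with essentially one SOS decomposition.

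**Lemma 3.** *Let $q=c^{\mathsf T}v_d$ be a product of pairwise non-proportional polynomials of degree one. If $q^2=\sum_lf_l^2$, then each $f_l$ is a scalar multiple of $q$. Consequently, $cc^{\mathsf T}$ is the only PSD Gram matrix of $q^2$.*

*Proof.* Each $f_l$ vanishes on the hyperplanes where $q$ does, so $q$ divides $f_l$. As $\deg f_l\le\deg q$, the quotient is constant. For the last claim, write a PSD Gram matrix as $\sum_lc_lc_l^{\mathsf T}$ and take $f_l=c_l^{\mathsf T}v_d$. ∎

*First inclusion.* The only PSD Gram matrix of $(x_1-2)^2$ is $\left[\begin{smallmatrix}4&-2\\-2&1\end{smallmatrix}\right]$, padded with zeros. This block is not DD, but becomes DD after scaling by $\operatorname{diag}(1,2)$.

*Second inclusion.* Take $q=1+x_i+x_j$ if $(i,j)$ is an edge, or $q=(x_1-1)(x_1-2)$ if $d\ge2$. Then $q^2$ is a clique square. Since $q$ has three terms, Lemma 3 shows that $q^2$ is not a sum of binomial squares.

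*Third inclusion.* Suppose that $d\ge2$ and some component is not complete. That component has two nodes at distance two. Label them $1$ and $3$, with common neighbour $2$. The polynomial

$$
p=(x_1x_2+x_3-1)^2+(x_1-x_2x_3)^2 \tag{5}
$$

lies in $\mathit{SOS}(\mathcal E)$, because the terms in $x_1x_2x_3$ cancel.

Suppose $p\in\mathit{SSOS}(\mathcal E)$. Setting all other variables to zero and applying Theorem 1 to the path $1-2-3$ gives

$$
p=g(x_1,x_2)+h(x_2,x_3)
$$

with non-negative polynomials $g,h$. Since $g(0,x_2)+h(x_2,0)=p(0,x_2,0)=1$, the polynomials $g(0,x_2)$ and $h(x_2,0)$ are bounded, hence constant. This gives the contradiction

$$
\tfrac12=p(\tfrac12,1,0)+p(0,0,1)\ \ge\ h(1,0)+g(0,0)=1 .\qquad ∎
$$

Earlier examples of a gap on this path appear in [14, Example 3.5] and, for matrices, in [15, Example 2.2]. Polynomial (5) is of the same kind, chosen so that it can be checked by hand.

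### C. The cases of equality

If $\mathcal G$ is complete, (2) imposes no zeros. If $d=1$, the entries that (2) requires to vanish are half the coefficients of $x_ix_j$ for nonadjacent $i,j$. In both cases $\mathit{SSOS}(\mathcal E)=\mathit{SOS}(\mathcal E)$. This completes the proof of the result of [1]. The next two arguments serve only to justify the corrections in Remark 1.

*No edges and $d=1$.* Let $p\in\mathit{SSOS}(\mathcal E)$, and index its Gram matrix by $0,1,\dots,n$, with $0$ for the constant monomial. Its nonzero off-diagonal entries lie in row and column $0$. Let $I=\{i\ge1:Q_{0i}\ne0\}$, so that $Q_{ii}>0$ for $i\in I$. Put $D_{ii}=|Q_{0i}|/Q_{ii}$ for $i\in I$, and $D_{ii}=1$ otherwise. Rows $1,\dots,n$ of $DQD$ are then dominant. Dominance of row $0$ reads

$$
Q_{00}-\sum_{i\in I}Q_{0i}^2/Q_{ii}\ge0 .
$$

This holds because the left side is the value of $p$ at the point with $x_i=-Q_{0i}/Q_{ii}$ for $i\in I$ and $x_i=0$ otherwise. So $p$ is SDSOS.

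*Complete components $\mathcal C_1,\dots,\mathcal C_t$.* We imitate a product measure; compare the gluing argument in [14, Theorem 3.3]. The cone $\mathit{SSOS}(\mathcal E)$ is closed. Indeed, $\int_{[0,1]^n}v_dv_d^{\mathsf T}\,dx$ is positive definite, so the PSD Gram matrices of a convergent sequence of polynomials are bounded, and (2) passes to the limit.

Let $p\in\mathbb R[x]_{n,2d}(\mathcal E)$ lie outside this cone. Some linear functional $L$ on $\mathbb R[x]_{n,2d}$ is non-negative on the cone and has $L(p)<0$. After adding a small positive multiple of evaluation at $0$ and rescaling, we may assume $L(1)=1$. Let $\alpha^{k}$ agree with $\alpha$ on $\mathcal C_k$ and vanish elsewhere, and define a linear functional by

$$
\tilde L(x^\alpha)=\prod_{k=1}^tL\big(x^{\alpha^{k}}\big).
$$

It agrees with $L$ on allowed monomials, so $\tilde L(p)<0$. Each matrix $[L(x^{\beta^{k}+\gamma^{k}})]_{|\beta|,|\gamma|\le d}$ is PSD, because $L$ is non-negative on clique squares. Their entrywise product $[\tilde L(x^{\beta+\gamma})]$ is then PSD by the Schur product theorem. Thus $\tilde L$ is non-negative on all squares, and $p$ is not SOS. ∎

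## V. Extension to polynomial matrices

The same proofs apply to a symmetric $r\times r$ matrix $P(x)$ with entries in $\mathbb R[x]_{n,2d}$. Now $\mathcal G$ has nodes $1,\dots,r$, and $P_{ij}=0$ for nonadjacent $i,j$. A Gram matrix of $P$ is a symmetric $Q$ with

$$
y^{\mathsf T}P(x)y=(y\otimes v_d)^{\mathsf T}Q\,(y\otimes v_d).
$$

The DSOS, SDSOS and SOS cones are defined as before. The SSOS cone requires $Q\succeq0$ with zero blocks $Q_{ij}$ for nonadjacent $i,j$, which is the condition of [1], [16] when $\mathcal E$ is the exact pattern of $P$. A clique square now means $\big(\sum_{i\in\mathcal C}y_if_i(x)\big)^2$, with $\mathcal C$ a clique and $\deg f_i\le d$.

**Proposition 1** (cf. [16, Theorem 3] and [1, Proposition 3]). *If $\mathcal G$ is chordal, $P$ is SSOS if and only if $y^{\mathsf T}Py$ is a sum of clique squares. For every graph, the matrix cones satisfy (4). The first inclusion is strict, the second is strict unless $n=d=1$ and there are no edges, and the third is strict unless every component is complete.*

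*Proof.* For the first claim, repeat the proof of Theorem 1 with Gram vectors $u_{i,\beta}$ and $U_i=\operatorname{span}\{u_{i,\beta}:|\beta|\le d\}$. For the inclusions, repeat Section IV-A with $\pi$ erasing the monomials divisible by $y_iy_j$ for nonadjacent $i,j$.

For strictness, apply Lemma 3 in the variables $(x,y)$. The square of $y_1(x_1-2)$ separates the first two cones. The next two are separated by the square of

- $(y_i+y_j)(1+x_1)$, if $(i,j)$ is an edge;
- $y_1(1+x_1+x_2)$, if $n\ge2$;
- $y_1(x_1-1)(x_1-2)$, if $d\ge2$.

Finally, if some component is not complete, label nodes $1,2,3$ as for (5) and take

$$
y^{\mathsf T}Py=(x_1y_1+y_3-y_2)^2+(y_1-x_1y_3)^2 .
$$

If $P$ were SSOS, its leading $3\times3$ block would be SSOS for the path $1-2-3$, so this form would be a sum of clique squares. Setting $y_2=1$ and $x_2=\dots=x_n=0$ would then split (5), in the variables $(y_1,x_1,y_3)$, in the way excluded in Section IV-B. ∎

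## VI. Conclusion

Sparse SDSOS polynomials have clique decompositions because erasing forbidden monomials turns each binomial square into a sum of clique squares. Chordality enters only when decomposing a general sparse Gram matrix, where it supplies the clique separator that lets a projection preserve orthogonality. These two observations recover the comparison theorem of [1] without a graph on the monomials or an appeal to chordal matrix decomposition.
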